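# THE LIMIT AND THE CONVERGENCE RATE OF THE HIGHER ORDER POWER METHOD ARE UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order power method (HOPM) for best rank one approximation always converges. Hu and Li showed that it converges R-linearly for almost all tensors and for all orthogonally decomposable tensors. We examine how far such results can be taken. We first characterize the tensors for which HOPM converges R-linearly from every starting point, by a condition that can be decided algorithmically. We then show that no such criterion can predict a randomly initialized run. For every order $d\ge3$ and every $\varepsilon>0$, we construct a computable sequence of integer tensors of one fixed size such that the following holds with probability at least $1-\varepsilon$. If the $n$-th Turing machine halts, HOPM on the $n$-th tensor converges R-linearly to the best rank one approximation. Otherwise it converges at the exact rate $k^{-1/2}$ to a saddle point whose value is at most $\varepsilon$ times the optimum. We also construct a single third order tensor for which the success probability of HOPM is a noncomputable number, and for which the known convergence estimates cannot be made effective.

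*Mathematics Subject Classification.* 15A69; 65F15; 03D35.

*Key words and phrases.* Tensor, best rank one approximation, higher order power method, R-linear convergence, sublinear convergence, undecidability.

## 1. Introduction

Best rank one approximation is the simplest tensor approximation problem and a building block for many others. It amounts to maximizing a multilinear form over a product of spheres. It is NP-hard when the dimensions grow [11], but for tensors of a fixed size it can be solved in polynomial time by real algebraic geometry [2]. In practice one uses the higher order power method (HOPM) [7], which maximizes over one factor at a time, often from a random starting point. Up to scaling, HOPM is the rank one alternating least squares method.

Wang and Chu [22] proved that the iterates converge for generic tensors, and Uschmajew [21] proved this for all tensors. Espig and Khachatryan [8] gave examples of superlinear, linear and sublinear convergence. Hu and Li [13] obtained an explicit sublinear rate for every tensor. They also proved R-linear convergence at nondegenerate limits, and deduced it for almost all tensors and for all orthogonally decomposable tensors. Their estimates are eventual: they hold with an unspecified constant, from an unspecified iteration on.

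Hu and Li asked for classes of tensors on which HOPM always converges linearly, and their work leads to three further questions. Exactly which tensors have this property? For a given tensor, can one predict whether a typical run converges linearly, and whether it finds the best approximation? Can the eventual estimates be made effective, so that one knows when to stop? This paper answers all three.

(1) HOPM converges R-linearly from every starting point if and only if a one-sided gradient inequality holds at each singular vector tuple with positive singular value. This property of a tensor is *decidable* (Theorem 3.2 and Corollary 3.3).

(2) The behavior of a typical run is *undecidable*, even for tensors of one fixed size. No algorithm separates the tensors on which a random run converges linearly to the best approximation with probability at least $1-\varepsilon$ from those on which it converges sublinearly to a poor saddle point with probability at least $1-\varepsilon$ (Theorem 6.3). This is the main result.

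(3) The eventual estimates *cannot be made effective*. For one fixed third order tensor, no computable function of the starting point bounds the time that a successful run needs to reach half of the optimal value. For the same tensor, the probability of finding the best approximation is a noncomputable real number (Theorem 6.1 and Corollary 6.2).

Undecidability is known for several more flexible classes of dynamical systems. Turing machines can be simulated by polynomial differential equations [9], by particles in potential wells [20], and by polynomial flows on spheres [5]. Graça and Zhong [10] exhibit analytic maps of $\mathbb R^3$ with noncomputable basins of attraction. HOPM appears to leave no room for such behavior. It has no step size, it increases a multilinear form on a compact manifold, and each of its orbits converges and has finite length.

We place the computation in the *direction* from which the iterates approach a degenerate singular vector tuple. For an analytic gradient flow this direction converges [14]. The cyclic order of the updates in HOPM, however, produces a skew-symmetric term, and the iterates can spiral. In a frame that turns and shrinks with the spiral, we realize a prescribed quadratic differential equation. That equation runs a machine, and halting triggers an escape from the degenerate tuple.

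Several ingredients come from elsewhere. Section 4 combines Branicky's two-phase clock [3], the error correction idea of [9], and the classical passage to Lotka–Volterra form [4]. The strategy of realizing arbitrary dynamics inside a restricted class follows [18, 20]. Theorem 3.2 is a discrete relative of results on slow convergence in geometric variational problems; see [1, 6] and the recent preprint [23]. Its proof adapts a backward orbit argument familiar from analytic gradient flows (cf. [17]).

Section 2 collects preliminaries, and Section 3 treats linear convergence from every starting point. Section 4 simulates machines by quadratic differential equations. Section 5 constructs the tensors and analyzes HOPM on them. Section 6 proves the undecidability results.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm, and $\mathbb N=\{0,1,\dots\}$. The letter $C$ denotes positive constants that may change from line to line. The notation $a\asymp b$ means $b/C\le a\le Cb$.

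2.1. **Singular vectors.** Let $d\ge3$. We regard a nonzero tensor $\mathcal A\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ as a multilinear form and put
$$G(\mathbf x)=\mathcal A(\mathbf x_1,\dots,\mathbf x_d),\qquad \mathbf x\in\mathbb S=\mathbb S^{n_1-1}\times\cdots\times\mathbb S^{n_d-1}.$$
A *singular vector tuple* is a critical point of $G$ on $\mathbb S$. Equivalently, the partial gradients satisfy $\nabla_iG(\mathbf x)=\sigma\mathbf x_i$ for all $i$, where $\sigma=G(\mathbf x)$ is the *singular value*. The tuple is *nondegenerate* if the Hessian of $G$ on $\mathbb S$ is nonsingular there. The best rank one approximations of $\mathcal A$ are the tensors $G(\mathbf x)\,\mathbf x_1\otimes\cdots\otimes\mathbf x_d$ with $\mathbf x$ a maximizer of $G$.

2.2. **The higher order power method.** A starting point is *admissible* if $G\ne0$ there. Almost every point of $\mathbb S$ is admissible.

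**Algorithm 2.1** (HOPM). *Given an admissible $\mathbf x^{(0)}\in\mathbb S$, set $\mathbf x^{(k+1)}=T\mathbf x^{(k)}$. The sweep $T$ replaces, for $i=1,\dots,d$ in turn, the $i$-th block by $\nabla_iG/|\nabla_iG|$, evaluated at the current blocks.*

Changing the signs of blocks of the starting point changes only the signs of blocks of the iterates. The normalizing factor $\lambda$ of an update equals the value of $G$ after that update, and the update increases $G$ by $\frac\lambda2|\mathbf x_i^+-\mathbf x_i|^2$. Hence
$$G(T\mathbf x)-G(\mathbf x)\ge\tfrac12G(\mathbf x)\,|T\mathbf x-\mathbf x|^2.\tag{1}$$
On a set where $G$ is bounded below by a positive constant, we also have
$$|T\mathbf x-\mathbf x|\asymp|\operatorname{grad}G(\mathbf x)|.\tag{2}$$
Indeed, the $i$-th block of the gradient on $\mathbb S$ is comparable in norm to $\nabla_iG(\mathbf x)/|\nabla_iG(\mathbf x)|-\mathbf x_i$. This vector differs from $\mathbf x_i^+-\mathbf x_i$ by $O(\sum_{j<i}|\mathbf x_j^+-\mathbf x_j|)$, and induction on $i$ gives (2).

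**Lemma 2.2** ([21]; [13, Theorem 4.4]). *Every HOPM sequence converges to a singular vector tuple with positive singular value. If this tuple is nondegenerate, the convergence is R-linear.*

2.3. **Łojasiewicz's inequality and center manifolds.** We use two classical results.

**Lemma 2.3** ([15]). *Near a singular vector tuple with singular value $\sigma$, one has $|G-\sigma|^{1-\alpha}\le C|\operatorname{grad}G|$ for some $\alpha\in(0,1)$.*

**Lemma 2.4** ([12, §5], [19, §7]). *Let $T$ be a smooth map, not necessarily invertible, with fixed point $0\in\mathbb R^n$. Let $E_0$ be the spectral subspace of $DT(0)$ for the eigenvalues of modulus one. There are a $C^1$ submanifold $W$ tangent to $E_0$ at $0$ and a neighborhood $U$ of $0$ such that $T(W\cap U)\subset W$.*

2.4. **Counter machines.** A set $\mathcal K\subset\mathbb N$ is *recursively enumerable* if some program halts exactly on the inputs in $\mathcal K$. The halting set is recursively enumerable, but its complement is not.

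**Lemma 2.5** (Minsky [16]). *Let $\mathcal K$ be recursively enumerable. There are $J\ge3$ and $\Gamma:\{0,1\}^J\to\{-1,0,1\}^J$ such that $\Phi(c)=c+\Gamma(\operatorname{sgn}c)$ maps $\mathbb N^J$ to itself and has the following property. The last coordinate of $c^l=\Phi^l(n,1,0,\dots,0)$ is $0$ for all $l$ if $n\notin\mathcal K$, and is $1$ for all large $l$ if $n\in\mathcal K$.*

This is the usual register machine, with one additional $0/1$ counter for each state. The second counter marks the initial state and the last marks the halting state.

## 3. Linear convergence from every starting point

In this section we replace nondegeneracy by a condition that is both necessary and sufficient. Since HOPM approaches its limit from below, only lower values of $G$ should matter.

**Definition 3.1.** *A singular vector tuple $\mathbf x^*$ with singular value $\sigma>0$ is regular from below if, for some $C$ and all $\mathbf x\in\mathbb S$ near $\mathbf x^*$,*
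$$\sigma-G(\mathbf x)\le C\,|\operatorname{grad}G(\mathbf x)|^2.$$

**Theorem 3.2** (Linear or sublinear convergence). *Let $\mathbf x^*$ be a singular vector tuple with singular value $\sigma>0$.*

(1) *If $\mathbf x^*$ is regular from below, every HOPM sequence with limit $\mathbf x^*$ converges R-linearly.*

(2) *Otherwise there is an HOPM sequence with $\mathbf x^{(k)}\to\mathbf x^*$, $\mathbf x^{(k)}\ne\mathbf x^*$ and $|\mathbf x^{(k+1)}-\mathbf x^*|/|\mathbf x^{(k)}-\mathbf x^*|\to1$.*

*Proof.* Put $\beta=\sigma-G$.

[Proof of (1)] Let $\beta_k=\beta(\mathbf x^{(k)})\ge0$. Regularity, (1) and (2) give $\beta_k\le C(\beta_k-\beta_{k+1})$ for large $k$. So $\beta_k$ decays geometrically, and by (1) so do the step lengths.

[Proof of (2)] We work in exponential coordinates centered at $\mathbf x^*=0$. Let $L=DT(0)$ and let $\mathsf H$ be the Hessian form of $G$. Expanding (1) and (2) gives
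$$\mathsf H(Lh,Lh)-\mathsf H(h,h)\ge\sigma|Lh-h|^2,\qquad \ker(L-I)=\ker\mathsf H=:E_0.$$
Adding this inequality for the real and imaginary parts of an eigenvector shows that $1$ is the only possible eigenvalue of modulus one. If $Lh-h\in E_0$, the left side vanishes, so $Lh=h$. Thus the tangent space is $E_0\oplus E_1$, where $E_1$ is invariant and $L-I$ is invertible on it. Let $W$ be given by Lemma 2.4.

Suppose that $G\ge\sigma$ on $W$ near $0$. Write a point near $0$ as $\mathbf x=\mathbf w+h$ with $\mathbf w\in W$ and $h\in E_1$. As $\mathbf x\to0$,
$$T\mathbf x-\mathbf x=(T\mathbf w-\mathbf w)+(L-I)h+o(|h|).$$
The first term is a chord of $W$, so it is nearly parallel to $E_0$. Hence $|h|\le C|T\mathbf x-\mathbf x|\le C|\operatorname{grad}G(\mathbf x)|$. Taylor's formula now gives
$$\sigma-G(\mathbf x)\le G(\mathbf w)-G(\mathbf x)\le C|\operatorname{grad}G(\mathbf x)|^2,$$
contrary to the hypothesis. So there are $\mathbf w_j\in W$ with $\mathbf w_j\to0$ and $\beta(\mathbf w_j)>0$.

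The restriction $T|_W$ has derivative $I$ at $0$. Choose a small $r>0$ such that its local inverse satisfies $|T^{-1}\mathbf w|\le2|\mathbf w|$ for $|\mathbf w|\le r$, and such that Lemma 2.3 holds for $|\mathbf x|\le2r$. For such $\mathbf x$ with $\beta(T\mathbf x)>0$, concavity of $t^\alpha$, (1), (2) and Lemma 2.3 yield
$$|T\mathbf x-\mathbf x|\le C\big(\beta(\mathbf x)^\alpha-\beta(T\mathbf x)^\alpha\big).\tag{3}$$

Along the backward orbit of $\mathbf w_j$ we have $\beta\ge\beta(\mathbf w_j)$, so the gradient is bounded away from zero. Each backward step inside the ball therefore increases $\beta$ by at least a fixed amount. Hence there is a first $l_j$ such that $\mathbf v_j=T^{-l_j}\mathbf w_j$ has $r<|\mathbf v_j|\le2r$, and $l_j\to\infty$. By (3),
$$|T^k\mathbf v_j-\mathbf w_j|\le C\beta(T^k\mathbf v_j)^\alpha\qquad(0\le k\le l_j).$$
Let $\mathbf v$ be a limit point of the $\mathbf v_j$. Its forward orbit stays in $W$ and in the ball of radius $2r$, and
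$$2^{-k}r\le|T^k\mathbf v|\le C\beta(T^k\mathbf v)^\alpha .$$
The orbit converges to a critical point in this ball, where $\beta=0$ by Lemma 2.3. Thus $T^k\mathbf v\to0$. Since $T\mathbf w=\mathbf w+o(|\mathbf w|)$ on $W$, the ratios of consecutive errors tend to $1$. □

**Corollary 3.3** (The class of linearly convergent tensors). *HOPM converges R-linearly from every admissible starting point if and only if every singular vector tuple with positive singular value is regular from below. The tensors of a given size with this property form a semialgebraic set, and membership is decidable for rational tensors.*

*Proof.* The equivalence follows from Lemma 2.2 and Theorem 3.2. The condition is a first order formula over the reals, so quantifier elimination [2] applies. □

## 4. Counter machines and quadratic differential equations

Fix a recursively enumerable set $\mathcal K$ and a machine as in Lemma 2.5. In this section we simulate it by a quadratic differential equation that tolerates exponentially decaying errors.

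4.1. **A continuous simulation.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Let $\psi$ be continuous and $6$-periodic with $\psi(t)=t$ for $|t|\le\frac52$. Put $\phi(t)=3\max\{\sin(\pi t/3),0\}$. Scalar functions act on vectors coordinatewise. Extend $\Gamma$ continuously to $[0,1]^J$ and define
$$\widetilde\Phi(X)=\lfloor X\rfloor+\chi(X-\lfloor X\rfloor)+\Gamma(\chi(X)).$$
This map is continuous, and $\widetilde\Phi(X)=\Phi(c)$ if $c\in\mathbb N^J$ and $|X-c|_\infty\le\frac14$.

For $Z=(\theta,X^0,X^1)\in\mathbb R^{1+2J}$, let $V(Z)$ be the bounded vector field of the system
$$\theta'=1,\qquad (X^i)'=\phi(\theta+3i)\,\psi\big(\widetilde\Phi(X^{1-i})-X^i\big),\quad i=0,1.$$
Put $Z^n=(0,c^0,c^0)$, where $c^0=(n,1,0,\dots,0)$.

**Lemma 4.1.** *Let $Z$ be a Lipschitz curve on $[0,t_1]$ with $Z(0)=Z^n$, $\theta(t)=t$ and $|Z'-V(Z)|_\infty\le\frac1{100}$ almost everywhere. Then all coordinates of $Z$ are at least $-\frac13$. If $n\notin\mathcal K$, then $X^0_J\le\frac13$ throughout. If $n\in\mathcal K$, then $X^0_J\ge\frac23$ after a time depending only on $n$.*

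*Proof.* Distances are measured in the maximum norm. On $[3l,3l+3]$, call the copy $X^i$ with $i\equiv l\pmod 2$ active and the other copy passive. Put $c^{-1}=c^0$. We show by induction that at time $3l$ the active copy is within $\frac14$ of $c^{l-1}$ and the passive copy is within $\frac18$ of $c^l$.

During the interval the passive copy moves by at most $\frac3{100}$, so it stays within $\frac14$ of $c^l$. For the active copy, $U=c^{l+1}-X^i$ satisfies $|U(3l)|_\infty\le\frac94$. As long as $|U|_\infty\le\frac52$, we have $|U'+\phi(t+3i)U|_\infty\le\frac1{100}$. Hence $U(t)$ is within $\frac3{100}$ of $a(t)U(3l)$, where $a$ decreases from $1$ to $e^{-18/\pi}<\frac1{100}$. So $|U|_\infty<\frac52$ persists, and $|U(3l+3)|_\infty<\frac18$. This completes the induction.

It also shows that the active copy stays within $\frac13$ of the segment from $c^{l-1}$ to $c^{l+1}$. The assertions follow from Lemma 2.5. □

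4.2. **A quadratic simulation.** We allow one part $n$ of the input to be stored in the coefficients, and another part $m$ in the initial point.

**Proposition 4.2.** *There are $N\in\mathbb N$, $B>0$, $\delta\in(0,1)$ and*

- *polynomial maps $F_n:\mathbb R^N\to\mathbb R^N$ of degree at most two and affine functions $R_n:\mathbb R^N\to\mathbb R$, whose coefficients are rational, uniformly bounded and computable from $n$,*
- *points $Y^m\in\mathbb R^N$ with $|Y^m|\le B$, computable from $m$ to any precision,*

*with the following property. Let $Y$ be a Lipschitz curve on a compact interval starting at $0$, with*
$$|Y(0)-Y^m|\le\delta^{m+1},\qquad|Y'(s)-F_n(Y(s))|\le\delta^{m+1}e^{-s/4}\quad\text{a.e.}$$
*Then $|Y(s)|\le Be^{s/16}$. If $n+m\notin\mathcal K$, then $R_n(Y(s))\le-3$ throughout. If $n+m\in\mathcal K$, then $R_n(Y(s))\ge3$ after a time depending only on $n+m$.*

*Proof.* For $\lambda\in(-\mathbb N+i\mathbb Z)^{1+2J}$ put $E_\lambda(Z)=\exp(\frac\pi3\lambda\cdot Z)$. These functions are bounded on $\mathcal D=[-1,\infty)^{1+2J}$. On $\mathcal D$, the field $V$ is obtained by evaluating a continuous function on a compact space at
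$$(Z\bmod6,\ e^{-\pi Z/3})\in\big((\mathbb R/6\mathbb Z)\times[0,e^{\pi/3}]\big)^{1+2J}.$$
By the Stone–Weierstrass theorem, there are a finite index set $\mathcal I$ and vectors $b_\lambda\in\mathbb Q(i)^{2J}$ with
$$\Big|V-\Big(1,\ \operatorname{Re}\sum_{\lambda\in\mathcal I}b_\lambda E_\lambda\Big)\Big|_\infty\le\tfrac1{200}\quad\text{on }\mathcal D.$$
We include in $\mathcal I$ the index $\lambda_*$ with $E_{\lambda_*}(Z)=e^{-\pi X^0_J/3}$.

We will choose small positive rationals $\delta_0$, $\gamma$ and $\delta$, in this order. Compute $e_{\lambda,n}\in\mathbb Q(i)$ with $|e_{\lambda,n}/E_\lambda(Z^n)-1|\le\delta_0$. On $\mathbb R^N=\mathbb C^{\mathcal I}$ define
$$\ell_n(Y)=\Big(1,\ \operatorname{Re}\sum b_\lambda e_{\lambda,n}Y_\lambda\Big),\qquad F_n(Y)_\lambda=\gamma\,(\lambda\cdot\ell_n(Y))\,Y_\lambda,$$
$$R_n(Y)=36-60\operatorname{Re}(e_{\lambda_*,n}Y_{\lambda_*}),\qquad Y^m_\lambda=E_\lambda(Z^m-Z^0).$$
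The coefficients are uniformly bounded, and $e^{-Cm}\le|Y^m_\lambda|\le1$.

Given the curve $Y$, put
$$Z(s)=Z^{n+m}+\frac{3\gamma}\pi\int_0^s\ell_n(Y),\qquad \varrho_\lambda=\frac{Y_\lambda}{E_\lambda(Z-Z^n)}.$$
Then $\varrho_\lambda(0)=Y_\lambda(0)/Y^m_\lambda$ and $\varrho_\lambda'=(Y'-F_n(Y))_\lambda/E_\lambda(Z-Z^n)$.

Consider the largest initial interval on which $Z\in\mathcal D$ and $|\varrho_\lambda-1|\le\delta_0$ for all $\lambda$. There $e_{\lambda,n}Y_\lambda=E_\lambda(Z)+O(\delta_0)$. For small $\delta_0$ it follows that
$$|\ell_n(Y)-V(Z)|_\infty\le\tfrac1{100},\qquad|e_{\lambda_*,n}Y_{\lambda_*}-E_{\lambda_*}(Z)|\le\tfrac1{20}.$$
So Lemma 4.1 applies in the time $t=3\gamma s/\pi$, and $Z$ stays away from the boundary of $\mathcal D$. Moreover $|Z'|\le C\gamma$, so for small $\gamma$,
$$e^{-Cm-s/16}\le|E_\lambda(Z(s)-Z^n)|\le e^{s/16}.$$
Integration gives $|\varrho_\lambda-1|\le7\delta^{m+1}e^{Cm}$, which is at most $\delta_0/2$ for small $\delta$. Hence the interval is the whole domain of $Y$, and $|Y_\lambda(s)|\le2e^{s/16}$. The statements on $R_n$ follow from Lemma 4.1, since $e^{-\pi/9}>0.7$ and $e^{-2\pi/9}<0.5$. □

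## 5. Tensors on which the higher order power method simulates a machine

In this section we turn $F_n$ and $R_n$ into a third order tensor $\mathcal A_n$. Fix an integer $\Lambda\ge2$. From now on, constants may depend on $\mathcal K$ and $\Lambda$ but not on $n$ or $m$. The only exception is a rate $\asymp k^{-1/2}$, whose constants depend on the sequence. Complex spaces are regarded as real Euclidean spaces, and gradients are real gradients.

5.1. **The tensors.** Define a homogeneous quadratic map $Q:\mathbb R^{1+N}\to\mathbb R^{1+N}$ and a linear function $\widehat R$ by
$$Q(\tau,\tau Y)=\tau^2\big(-1,\ F_n(Y)-Y\big),\qquad\widehat R(\tau,\tau Y)=\tau R_n(Y).$$
Let $\kappa=\frac1{40}$. For $\xi=q+ip\in\mathbb C^{1+N}$ put
$$h(\xi)=\tfrac12|\xi|^2+\tfrac12|p|^2+\kappa\langle p,q\rangle+\tfrac1{2\kappa}\langle p,Q(q)+Q(p)\rangle+C_0|\xi|^4.$$
For $u=(z,v)\in\mathbb C\times\mathbb C^{1+N}$ and $\xi=v/z$, put
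$$f(u)=|z|^4\Big(\tfrac{1+\kappa^2}4+h(\xi)\Big),\qquad H(u)=|z|^2\Big(1-\tfrac12\widehat R(q)+C_0|\xi|^2\Big).$$
Since $q_jq_l+p_jp_l=\operatorname{Re}(\xi_j\bar\xi_l)$, every monomial of $h$ has degree at most two in $\xi$ and at most two in $\bar\xi$. Therefore $f$ is a quartic form in $u$. Likewise $H$ is a quadratic form. Fix the integer $C_0$ so large that $f,H\ge0$ for all $n$.

Let $\mathbb E=\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C^{1+N}$, with points $x=(x_0,w,u)$ and first two basis vectors $e_0,e_1$. Define the quartic form
$$P(x)=\Lambda w^4+2\mu w^3x_0-6\mu\big(f(u)+w^2H(u)\big),$$
and let $\mathsf P$ be its symmetric four-linear form. Fix a rational $\mu>0$ so small that, for all $n$, the symmetric four-linear form of $P-\Lambda w^4$ has Hilbert–Schmidt norm at most $1/(2\Lambda)$.

Let $K:\mathbb E\to\mathbb E$ multiply the coordinate $z$ by $3\kappa i$ and annihilate the other coordinates. Define a symmetric bilinear form on $\mathbb E\otimes\mathbb E$ by
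$$\begin{aligned}\mathcal B(x\otimes y,x'\otimes y')={}&\langle x,x'\rangle\langle y,y'\rangle+\langle x,y\rangle\langle x',y'\rangle+\mathsf P(x,y,x',y')\\&+\langle K(x_0x'-x_0'x),\ y_0y'-y_0'y\rangle.\end{aligned}\tag{4}$$
The last term vanishes when $x'=x$ or $y'=y$. It will not affect the singular values, but it will make the iterates spiral.

The first term of (4) is the inner product of $\mathbb E\otimes\mathbb E$. The second term and the $\Lambda$ part of the third are positive semidefinite. The rest of the third has norm at most $\frac14$, and the last has norm at most $4\|K\|_{\rm HS}<\frac12$. So $\mathcal B\succeq\frac14I$. Diagonalize $\mathcal B$ over $\mathbb Q$ and write each diagonal coefficient as a sum of four rational squares. This computes a rational tensor $\mathcal A_n$ of size $N_1\times N_1\times4N_1^2$, where $N_1=\dim\mathbb E$, such that
$$\langle\mathcal A_n(x,y,\cdot),\ \mathcal A_n(x',y',\cdot)\rangle=\mathcal B(x\otimes y,x'\otimes y').\tag{5}$$
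The tensors $\mathcal A_n$ are uniformly bounded. We write points of $\mathbb S$ as $(x,y,\zeta)$, and we let $S$ denote the symmetric matrix $\mathsf P(x,y,\cdot,\cdot)$.

5.2. **Singular vector tuples.** We need to know only the top of the landscape.

**Proposition 5.1.** (1) *The tensor $\mathcal A_n$ has a singular vector tuple $\mathbf x^\circ=(e_0,e_0,\zeta^\circ)$ with singular value $\sqrt2$. It is not a local maximizer.*

(2) *Up to signs, $\mathcal A_n$ has exactly one singular vector tuple with singular value greater than $\sqrt2$. It is nondegenerate, and its singular value is at least $\sqrt{2+\Lambda}$.*

*Proof.* Eliminate $\zeta=\mathcal A_n(x,y,\cdot)/\sigma$. By (4) and (5), the equations for a tuple with $\sigma>0$ become
$$My=(\sigma^2-1)x,\qquad Mx=(\sigma^2-1)y,\qquad M=\langle x,y\rangle I+S.\tag{6}$$
They hold for $x=y=e_0$ and $\sigma^2=2$. For unit $x$ we have $|\mathcal A_n(x,x,\cdot)|^2=2+P(x)$, and $P>0$ when $u=0$ and $x_0,w>0$. This proves (1). Taking $x=e_1$ shows that $\max G\ge\sqrt{2+\Lambda}$.

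Now let $\sigma>\sqrt2$, and choose signs so that $t=\langle x,y\rangle\ge0$. Write $x_1,y_1$ for the $e_1$ coordinates. The matrix $M$ is within $1/(2\Lambda)$ of $tI+\Lambda x_1y_1e_1e_1^{\mathsf T}$. By (6), $x+y$ is an eigenvector with eigenvalue greater than $1$.

If $x\ne y$, then $x-y$ is an eigenvector with eigenvalue less than $-1$. This forces $\Lambda x_1y_1<-\frac34$, and then the first eigenvalue forces $1-t<1/(2\Lambda)$. But
$$x_1y_1\ge-\tfrac14|x-y|^2=-\tfrac12(1-t)>-\tfrac1{4\Lambda},$$
a contradiction. Thus $x=y$, and (6) reads $\frac14\nabla P(x)=(\sigma^2-2)x$.

Pairing this equation with $(0,0,u)$ gives $-6\mu f-3\mu w^2H=(\sigma^2-2)|u|^2$, so $u=0$. Since $P(x)=\sigma^2-2>0$, we have $w\neq0$. On the unit circle $u=0$, with $a=x_0/w$,
$$P=\frac{\Lambda+2\mu a}{(1+a^2)^2},\qquad\frac{dP}{da}=\frac{2\mu-4\Lambda a-6\mu a^2}{(1+a^2)^3}.$$
The derivative has two simple zeros. As $P$ takes both signs and vanishes at infinity, one is a positive maximum and the other a negative minimum. This proves uniqueness.

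Finally, let $(\dot x,\dot y,\dot\zeta)$ be in the kernel of the Hessian at this tuple. It solves the linearized singular vector equations with $\sigma$ fixed. Subtracting the linearizations of the two equations in (6) gives $(M+(\sigma^2-1)I)(\dot x-\dot y)=0$. Here $M$ is positive definite, so $\dot x=\dot y$. Then
$$\tfrac14\nabla^2P(x)\dot x=(\sigma^2-2)\dot x.$$
At $u=0$ the matrix $\nabla^2P$ has no terms mixing $u$ with $(x_0,w)$, and its $u$ block is negative semidefinite. So $\dot x$ is tangent to the circle $u=0$. The zero of $dP/da$ is simple, so $\dot x=0$, and then $\dot\zeta=0$. □

5.3. **One sweep near the degenerate tuple.** After each sweep, $\zeta$ is a positive multiple of $\mathcal A_n(x,y,\cdot)$. The next sweep is then determined by the directions of $x$ and $y$. Near $e_0$ we represent these as $x=(1,a)$ and $y=(1,b)$. We write $\Delta$ for the change in one sweep, and identify $a,b$ with vectors orthogonal to $e_0$. By (4) and (5), with $x^+=(1,a+\Delta a)$,
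$$\begin{aligned}x^+&\propto|y|^2x+\langle x,y\rangle y+Sy,\\ y^+&\propto\langle x,x^+\rangle y+\langle x,y\rangle x^++Sx^++K\Delta a-\langle K\Delta a,b\rangle e_0.\end{aligned}\tag{7}$$
We use the linear coordinates $\Sigma=(c,D)$ given by
$$D=b-a,\qquad c=a+2(3I-K)^{-1}D,$$
and write $\mathcal T_n$ for the map (7) in these coordinates. From now on $w$ and $u=(z,v)$ denote the components of $c$, and
$$\rho=|u|+|w|^{1/2}.$$

**Lemma 5.2.** *If $\rho$ is small and $|D|\le\rho^3$, then $\mathcal T_n$ satisfies*
$$\begin{aligned}\Delta w&=\mu\big(w^2-2wH(u)\big)+O(\rho^5),&\qquad\Delta z&=-\frac{\mu}{1-i\kappa}\nabla_zf+O(\rho^5),\\ \Delta v&=-\mu\nabla_vf+O(\rho^5),&|D^+|&\le\tfrac12\rho^3+O(\rho^5).\end{aligned}\tag{8}$$

*Proof.* Let $g$ be the part of $\frac14\nabla P(1,c)$ orthogonal to $e_0$. Its $(w,u)$ components are
$$g=\tfrac{3\mu}2\big(w^2-2wH,\ -\nabla f\big)+O(\rho^5),$$
and $|g|\le\frac14\rho^3+O(\rho^4)$ by the choice of $\mu$. At $(1,c)$ we have $\partial P/\partial x_0=O(\rho^6)$ and $\nabla^2P=O(\rho^2)$. Hence contracting $\mathsf P$ with any three vectors of the form $(1,c)+O(\rho^3)$ gives $g+O(\rho^5)$. The inner product of any two such vectors is $1+O(\rho^2)$.

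Substituting $y=x+D$ in the first line of (7), and $x^+=y+\Delta a-D$ in the second, we obtain
$$2\Delta a=D+g+O(\rho^5),\qquad2\Delta b=(I+K)\Delta a-D+g+O(\rho^5).$$
Here the last term of (7) is $O(\rho^4)e_0$, so it changes $b^+$ by only $O(\rho^5)$. These two relations give
$$(3I-K)\Delta c=2g+O(\rho^5),\qquad D^+=\tfrac14(I+K)(D+g)+O(\rho^5),$$
and (8) follows. □

5.4. **The simulation.** Let $\mathcal N=\{\Sigma:\rho\le\bar\rho,\ |D|\le\rho^3\}$, with $\bar\rho$ to be fixed below. For a small rational $\vartheta>0$ and $m\in\mathbb N$, put $\bar\tau=\vartheta^{m+1}$ and define the point $\Sigma^m$ by
$$z=\bar\tau^5,\qquad v=\bar\tau^6(1,Y^m),\qquad w=\tfrac12\bar\tau^{11},\qquad D=0.$$
We consider sequences $\Sigma_k$, stopped at their first point outside $\mathcal N$, such that
$$|\Sigma_0-\Sigma^m|\le\bar\tau^{26},\qquad|\Sigma_{k+1}-\mathcal T_n\Sigma_k|\le2^{-k}\bar\tau^{26}.\tag{9}$$
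The errors in (9) will be needed for random starting points.

**Proposition 5.3** (HOPM runs the machine). *There are $\bar\rho,\gamma_0>0$ such that the following holds for all sufficiently small $\vartheta$, all $n,m$ and all sequences satisfying (9).*

(1) *If $n+m\notin\mathcal K$, the sequence stays in $\mathcal N$ and $|\Sigma_k|\asymp k^{-1/2}$.*

(2) *If $n+m\in\mathcal K$, there is $k$ with $\Sigma_0,\dots,\Sigma_k\in\mathcal N$ and $|\Sigma_{k+1}-\Sigma_k|\ge\gamma_0$.*

*Proof.* **Step 1: absorbing the errors.** Initially $|D_k|\le\rho_k^3$ and $2^{-k}\bar\tau^{26}\le\rho_k^5$. If these bounds hold at step $k$ and $\rho_k\le\bar\rho$, then (8) holds for the perturbed step. In particular $\Delta u=O(\rho^3)$ and $\Delta w=O(\rho^4)$, so $\Delta\rho=O(\rho^2)$. For small $\bar\rho$ we get $|\Delta\rho|\le\rho/10$. Since $0.9^3>0.9^5>\frac12$, both bounds hold at step $k+1$. Thus (8) applies as long as $\rho\le\bar\rho$.

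**Step 2: an escape region.** Choose $C_1\ge1$ with $H(u)\le C_1|u|^2$ and $2|\nabla f(u)|\le C_1|u|^3$. Suppose that
$$w>6C_1|u|^2.\tag{10}$$
Then $\rho\le2w^{1/2}$, and (8) gives
$$\Delta w\ge\tfrac23\mu w^2-O(w^{5/2}),\qquad6C_1\,\Delta(|u|^2)\le\tfrac16\mu w^2+O(w^3).$$
Fix $\bar\rho$ so small that Step 1 applies and that these bounds imply $\Delta w\ge\frac12\mu w^2$ and preserve (10).

If (10) holds at some step with $\rho<\bar\rho/2$, then $w$ keeps growing until $\bar\rho/2\le\rho\le\bar\rho$. At that step $w\ge\bar\rho^2/16$. So the conclusion of (2) holds with $\gamma_0=\mu\bar\rho^4/512$.

**Step 3: the rotating frame.** Put
$$r=|z|,\qquad\xi=v/z=q+ip,\qquad\eta=q-2\kappa p=\tau(1,Y),\qquad\omega=w/r^2.$$
Define two clocks, starting at $0$, by $\Delta t=\mu r^2$ and $\Delta s=\tau\Delta t$. Let $\Omega=12C_1$, and choose $C_2$ with $|Q(\eta)|/(2\kappa)\le(C_2-1)|\eta|^2/4$ for all $\eta$. Consider the conditions
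$$0<\tau\le2\bar\tau e^{-s/2},\qquad|Y|\le\tau^{-1/8},\qquad|p|\le C_2\tau^{7/4},\qquad0<r\le\tau^3\omega.\tag{11}$$
By (9) they hold at $k=0$, where also $\omega\le\tau$ and $Y=Y^m+O(\bar\tau^{20})$. We claim that they hold up to and including the first step with $\omega>\Omega$.

Assume that (11) and $\omega\le\Omega$ hold up to the current step. Then
$$|\eta|\le2\tau^{7/8},\qquad|\xi|=O(\tau^{7/8}),\qquad\rho=O(r),\qquad r=O(\tau^3).$$
The definition of $f$ gives $\nabla_zf=r^2z\,(1+\kappa^2+O(|\xi|^2))$ and $\nabla_vf=r^2z\,\nabla h(\xi)$. So (8) becomes
$$z^+=z\big[1-\Delta t\,(1+i\kappa+O(\tau^{7/4}))\big],\qquad v^+=z\big[\xi-\Delta t\,(\nabla h(\xi)+O(r^2))\big].\tag{12}$$
Dividing, we find $\Delta\xi=\Delta t\,[(1+i\kappa)\xi-\nabla h(\xi)+O(\tau^{21/8})]$. Since $|p||\xi|+|\xi|^3=O(\tau^{21/8})$, we have
$$\nabla h(\xi)=q+\kappa p+i\Big(2p+\kappa q+\frac{Q(\eta)}{2\kappa}\Big)+O(\tau^{21/8}).$$
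Therefore
$$\Delta q=\Delta t\big[-2\kappa p+O(\tau^{21/8})\big],\qquad\Delta p=\Delta t\Big[-p-\frac{Q(\eta)}{2\kappa}+O(\tau^{21/8})\Big],\tag{13}$$
and hence $\Delta\eta=\Delta t\,[Q(\eta)+O(\tau^{21/8})]$. By the definition of $Q$ and the identity $\tau^+\Delta Y=\Delta(\tau Y)-Y\Delta\tau$,
$$\Delta\log\tau=\Delta s\big[-1+O(\tau^{1/2})\big],\qquad\Delta Y=\Delta s\big[F_n(Y)+O(\tau^{1/2})\big].\tag{14}$$

Next, (8) and the definition of $H$ give
$$\Delta w/w=\Delta t\,\big[\omega-2+\widehat R(q)+O(|\xi|^2+r/\omega)\big].$$
Here $r/\omega\le\tau^3$ and $\widehat R(q)=\tau R_n(Y)+O(|p|)$. In particular $w^+>0$. Together with (12), this yields
$$\Delta\log r=\Delta t\big[-1+O(\tau^{7/4})\big],\qquad\Delta\log\omega=\Delta s\big[\omega/\tau+R_n(Y)+O(\tau^{1/2})\big].\tag{15}$$

We now check (11) at the next step, for small $\vartheta$.

- The bound on $\tau$ follows from (14).
- By (13), $|p^+|\le(C_2-\frac12\Delta t)\tau^{7/4}$. Since $(\tau^+/\tau)^{7/4}=1-O(\tau\Delta t)$, the bound on $p$ persists.
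- By (14) and (15), $\Delta\log\big(r/(\tau^3\omega)\big)\le\Delta t\,[-1+O(\tau^{7/8})]<0$.
- Interpolate the points $(s_k,Y_k)$ linearly, including the next one. Since $\Delta s=O(\tau^7)$, (14) gives $|Y'-F_n(Y)|\le C\bar\tau^{1/2}e^{-s/4}$. For small $\vartheta$ we have $C\bar\tau^{1/2}\le\delta^{m+1}$ for every $m$. So Proposition 4.2 applies, and $|Y^+|\le Be^{s^+/16}\le(\tau^+)^{-1/8}$.

This proves the claim.

**Step 4: the two outcomes.** Suppose that $\omega\le\Omega$ for all $k$. By (15), $\mu\le\Delta(r^{-2})\le4\mu$. Thus $|\Sigma_k|\asymp r_k\asymp k^{-1/2}$ and $t_k\to\infty$. By (14), $\Delta(1/\tau)\ge\frac12\Delta t$ and $\Delta\log\tau\ge-2\Delta s$. Hence $\tau_k\to0$ and $s_k\to\infty$.

If $n+m\notin\mathcal K$, then $R_n(Y)\le-3$ at every step covered by Step 3. As long as $\omega\le\tau$,
$$\Delta\log(\omega/\tau)\le\Delta s\,[1-3+1+O(\tau^{1/2})]<0.$$
So $\omega\le\tau\le\Omega$ for all $k$, and (1) follows.

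If $n+m\in\mathcal K$ and $\omega\le\Omega$ for all $k$, then eventually $R_n(Y)\ge3$ and $\Delta\log\omega\ge2\Delta s$. This contradicts $s_k\to\infty$. So there is a first step with $\omega>\Omega$. At that step $|\xi|\le1$ and $\rho<\bar\rho/2$, and
$$w>12C_1r^2\ge6C_1|u|^2 .$$
Step 2 now gives (2). □

**Remark 5.4.** The term $i\kappa$ in (12) is the rotation produced by the last term of (4). It allows the field $Q$, which need not be a gradient, to appear in the direction of approach of an ascent method. The simulation is slow: in case (1), $t_k\sim\frac12\log k$ and $s_k\sim\log\log k$.

## 6. Undecidability of the limit and of the convergence rate

We say that a run of HOPM *succeeds* if it converges R-linearly to a nondegenerate global maximizer of $G$. We say that it *$\varepsilon$-stalls* if its limit $\mathbf x^*$ is not a local maximizer and
$$G(\mathbf x^*)\le\varepsilon\max_{\mathbb S}G,\qquad|\mathbf x^{(k)}-\mathbf x^*|\asymp k^{-1/2}.$$
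Multiplying a tensor by a positive number does not change the iterates, so rational tensors can be replaced by integer ones. The finitely many constants fixed in Sections 4 and 5 are built into the algorithms below.

6.1. **A single tensor.** We first store the input in the starting point.

**Theorem 6.1** (A universal tensor). *Let $\mathcal K$ be recursively enumerable and let $\varepsilon>0$. There are a third order integer tensor and a computable sequence of open balls $U_m\subset\mathbb S$, with rational centers and radii, such that every run from $U_m$ succeeds if $m\in\mathcal K$ and $\varepsilon$-stalls if $m\notin\mathcal K$.*

*Proof.* Choose $\Lambda$ with $2/(2+\Lambda)\le\varepsilon^2$ and take the tensor $\mathcal A_0$. Write $\Sigma^m=(c,0)$. Let $x^m$ be the unit vector along $(1,c)$, and $\zeta^m$ the unit vector along $\mathcal A_0(x^m,x^m,\cdot)$. Rational points are dense in spheres, so we can compute a ball $U_m$ contained in the $\bar\tau^{27}$-neighborhood of $(x^m,x^m,\zeta^m)$.

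For a run from $U_m$, the first sweep agrees with $\mathcal T_0$ up to $O(\bar\tau^{27})$, and all later sweeps agree with it exactly. So (9) holds for small $\vartheta$.

If $m\notin\mathcal K$, Proposition 5.3(1) gives convergence to $\mathbf x^\circ$ at the exact rate $k^{-1/2}$, because the third factor is a Lipschitz function of the first two. By Proposition 5.1, the run $\varepsilon$-stalls.

If $m\in\mathcal K$, Proposition 5.3(2) gives a sweep of length at least $\gamma_0/C$. By (1), it increases $G$ by at least a positive constant independent of $\vartheta$. Since $G(\mathbf x^{(0)})\ge\sqrt2-O(\vartheta)$, the value then exceeds $\sqrt2$ if $\vartheta$ is small. By Lemma 2.2 and Proposition 5.1(2), the run succeeds. □

**Corollary 6.2** (No effective convergence theory). *There is a third order integer tensor with the following properties.*

(1) *No algorithm decides, given an admissible rational starting point, whether HOPM converges R-linearly. The same holds for convergence to a global maximizer.*

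(2) *No total computable function $k(\cdot)$ of the rational starting point ensures $G(\mathbf x^{(k)})\ge\frac12\max G$ for every successful run.*

(3) *The probability that HOPM reaches a global maximizer from a uniformly distributed starting point is not a computable real number.*

*Proof.* Apply Theorem 6.1 to the halting set, with $\varepsilon=\frac14$. Statement (1) is immediate.

For (2), perform the prescribed number of sweeps from the center of $U_m$. The value is at least $\frac12\max G$ if $m\in\mathcal K$, and at most $\frac14\max G$ otherwise. This would decide $\mathcal K$.

For (3), use the normalization $\mathcal A_0$. By Proposition 5.1, the event in question is
$$\mathcal O=\{\mathbf x\text{ admissible}: G(T^k\mathbf x)>\sqrt2\text{ for some }k\}.$$
This is a union of an effectively enumerable family of balls, and so is $\mathcal O\cup U_m$. The measure of such a union can be effectively approximated from below. Now $m\notin\mathcal K$ if and only if $\Pr(\mathcal O\cup U_m)>\Pr(\mathcal O)$. If $\Pr(\mathcal O)$ were computable, the complement of $\mathcal K$ would be recursively enumerable. □

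By (2), no algorithm can take the starting point and return constants for which the estimates of [13, Theorem 3.2] hold. The same is true for [13, Theorem 4.4], even if the constants are required to be correct only for nondegenerate limits.

6.2. **Random starting points.** The balls $U_m$ are very small. We now store the input in the tensor, and add coordinates that steer most starting points into the simulation within two sweeps.

**Theorem 6.3** (Typical behavior of HOPM is undecidable). *Let $\mathcal K$ be recursively enumerable, $d\ge3$ and $\varepsilon\in(0,\frac12)$. There are dimensions $n_1,\dots,n_d$ and a computable sequence of integer tensors $\mathcal C_n\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, each with a unique best rank one approximation, such that HOPM from a uniformly distributed starting point behaves as follows.*

(1) *If $n\in\mathcal K$, it succeeds with probability at least $1-\varepsilon$.*

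(2) *If $n\notin\mathcal K$, it $\varepsilon$-stalls with probability at least $1-\varepsilon$.*

*In particular, for a suitable fixed size, no algorithm distinguishes these two cases.*

*Proof.* First let $d=3$. Fix $\Lambda$ and a small $\vartheta$ as in Theorem 6.1, and take $m=0$. Fix a rational unit vector $\bar x$ within $\vartheta^{27}$ of $x^0$. For a large integer $j$, append components $x',y',\zeta'\in\mathbb R^{j^4}$ to the three factors, and define
$$\mathcal C_n\big((x,x'),(y,y'),(\zeta,\zeta')\big)=\mathcal A_n(x,y,\zeta)+\tfrac1j\langle\bar x,x\rangle\langle y',\zeta'\rangle+\tfrac1j\langle\bar x,y\rangle\langle x',\zeta'\rangle.$$
The three updates are
$$\begin{aligned}(x,x')&\propto\big(\mathcal A_n(\cdot,y,\zeta)+\tfrac1j\langle y',\zeta'\rangle\bar x,\ \ \tfrac1j\langle\bar x,y\rangle\zeta'\big),\\ (y,y')&\propto\big(\mathcal A_n(x,\cdot,\zeta)+\tfrac1j\langle x',\zeta'\rangle\bar x,\ \ \tfrac1j\langle\bar x,x\rangle\zeta'\big),\\ (\zeta,\zeta')&\propto\big(\mathcal A_n(x,y,\cdot),\ \ \tfrac1j\langle\bar x,x\rangle y'+\tfrac1j\langle\bar x,y\rangle x'\big).\end{aligned}\tag{16}$$
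If $G\ge1$ at the start of a sweep, all normalizing factors are at least $1$. Therefore
$$|x'^+|,\ |y'^+|\le|\zeta'|/j,\qquad|\zeta'^+|\le2|\zeta'|/j^2.\tag{17}$$

*Singular vector tuples.* By (17), a tuple with $\sigma\ge1$ has zero primed components, so it is a tuple of $\mathcal A_n$. The added terms are quadratic in the primed variables. Hence the Hessian at such a tuple is the direct sum of the Hessian for $\mathcal A_n$ and a block $-\sigma I+O(1/j)$. So Proposition 5.1 holds for $\mathcal C_n$.

*The first two sweeps.* We may take the three starting vectors to be independent standard Gaussians, since only their directions matter. For these vectors put
$$\nu=\zeta'/|\zeta'|,\qquad g_1=\langle y',\nu\rangle,\qquad g_2=\langle\bar x,y\rangle.$$
Both $g_1$ and $g_2$ are standard normal. There is $C_\varepsilon$, independent of $j$ and $n$, such that with probability at least $1-\varepsilon$ the starting point is admissible and
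$$C_\varepsilon^{-1}\le|g_1|,|g_2|\le C_\varepsilon,\qquad|y|,|\zeta|\le C_\varepsilon,\qquad|\zeta'|\ge j^2/C_\varepsilon.$$
We work on this event, and allow the constants in $O(1/j)$ to depend on $C_\varepsilon$. Divide the first two lines of (16) by $|\zeta'|/j$. The first sweep then produces positive multiples of
$$(g_1\bar x,\ g_2\nu)+O(1/j),\qquad(g_2\bar x,\ g_1\nu)+O(1/j),\qquad\big(g_1g_2\mathcal A_n(\bar x,\bar x,\cdot),\ 0\big)+O(1/j).$$
After changing the signs of these three blocks, we may assume $g_1,g_2>0$.

Let $\bar\zeta$ be the unit vector along $\mathcal A_n(\bar x,\bar x,\cdot)$. In the second sweep, the terms of (16) containing $\frac1j$ are $O(1/j)$, while the other terms have norms bounded below. So $\mathbf x^{(2)}$ is within $O(1/j)$ of the first iterate of HOPM for $\mathcal A_n$ from $(\bar x,\bar x,\bar\zeta)$, padded with zeros. In particular,
$$G(\mathbf x^{(2)})\ge\sqrt2-O(\vartheta)-O(1/j)\ge1.$$

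*The later sweeps.* Put $\Sigma_0=\Sigma^0$. For $k\ge1$, let $\Sigma_k$ be the coordinates of the directions of the unprimed components $x,y$ of $\mathbf x^{(k+1)}$. We have just shown that
$$|\Sigma_1-\mathcal T_n\Sigma_0|=O(\vartheta^{27})+O(1/j).$$
By (17), the primed components of $\mathbf x^{(k+1)}$ are $O(2^{-k}/j)$. By (16), its component $\zeta$ is exactly a positive multiple of $\mathcal A_n(x,y,\cdot)$. Hence, as long as the sequence is in $\mathcal N$,
$$|\Sigma_{k+1}-\mathcal T_n\Sigma_k|=O(2^{-k}/j)\qquad(k\ge1).$$
All these bounds are uniform in $n$. So one sufficiently large $j$ gives (9) for every $n$, and this fixes the size of $\mathcal C_n$.

If $n\notin\mathcal K$, Proposition 5.3(1) and the geometric decay of the primed components show that the run $\varepsilon$-stalls. If $n\in\mathcal K$, Proposition 5.3(2) and (1) push the value above $\sqrt2$, as in Theorem 6.1, and the run succeeds.

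For $d>3$, use $\mathcal C_n\otimes e\otimes\cdots\otimes e$ with $e=(1,0)\in\mathbb R^2$. Almost surely the additional factors multiply the first three updates by nonzero scalars, and they equal $\pm e$ after one sweep. At a tuple with singular value $\sigma>0$, they add a block $-\sigma I$ to the Hessian. Thus all the conclusions carry over. □

**Remark 6.4** (Scope of the results). The theorems concern HOPM in exact arithmetic, as do the convergence results in [13, 21]. The dimensions are large, and we have not tried to estimate them. Each of our tensors has a degenerate singular vector tuple, so there is no conflict with the generic linear convergence proved by Hu and Li. Corollary 3.3 decides linear convergence from *every* starting point, while Theorem 6.3 rules out deciding it for *most* starting points. We do not settle whether linear convergence with probability exactly one is decidable.
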